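# CAT: A Polynomial Time Query Learning Algorithm for Compressed Mealy Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm that learns partial Mealy automata by *compressed arc tightening* (CAT). The target may have exponentially many states, described by a graph of size $g$ whose arcs carry grammar-compressed words. Using membership and equivalence queries on compressed words, CAT learns it exactly in time polynomial in $g$, the alphabet size and the compressed size of the counterexamples. For a regular language, let $\rho$ count the congruence generators and accepting states of a trim deterministic acceptor. With counterexamples of length at most $\ell$, CAT needs $O(\rho\log\ell)$ equivalence queries and $\mathrm{poly}(\rho,\log\ell)$ membership queries, however many states there are.

## 1 Introduction

Black-box checking [Peled et al. 1999] and learning-based testing analyse an automaton learned from the system under test. The size of its state space is a basic obstacle. A single timeout or fixed message format can produce a very long chain of states with no choice of input.

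The CGE algorithm of [Meinke 2010] represents each hypothesis by a finite set of congruence generators, written as prefix rewriting rules. The aim is to learn and analyse an automaton without ever constructing it. However, a rule written out in full has a prefix for every state that it passes through, and CGE searches among these prefixes. This raises the question whether the cost of learning can be governed by the generators instead of the states. A positive answer must meet three requirements.

(1) Hypotheses must be exponentially smaller than their state spaces whenever the target permits this.

(2) Neither the queries nor the computation may visit the states one at a time.

(3) Nothing may be assumed about which counterexample the teacher chooses.

We give an algorithm that meets all three. Words are exchanged as straight-line programs. Let $\ell\ge2$ bound the length of the counterexamples and $\kappa$ their compressed size.

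**Theorem A.** *A partial Mealy automaton with a compressed description of size $g$ over the input/output alphabet $\Gamma$ can be learned exactly with $\mathrm{poly}(g,|\Gamma|,\log\ell)$ membership and equivalence queries, in time $\mathrm{poly}(g,|\Gamma|,\kappa)$.*

For acceptors, even the compressibility of the target is irrelevant to the number of queries. An automaton is *trim* if every state lies on an accepting path.

**Theorem B.** *Let a language be accepted by a trim deterministic automaton with $N$ states, $t$ transitions and $f$ accepting states, and put $\rho=(t-N+1)+f$. It can be learned exactly with $O(\rho\log\ell)$ equivalence queries and $O(\rho^5\log^4\ell)$ membership queries, in time $\mathrm{poly}(\rho,\kappa)$.*

Here $t-N+1$ is the number of rules in a generator set for the state congruence. Both learners are deterministic, and neither is told $g$ or $\rho$. A query counts as one operation, although running it on a real system takes time proportional to its length. The gain is for automata in which most states enable a single input.

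There are two difficulties. First, a branching state can hide among exponentially many positions of a known path. The teacher can reveal such positions from the far end, a few letters at a time. We maintain a *tight* hypothesis, for which every counterexample yields a new vertex, a new arc, or the halving of an arc. Second, a counterexample for a Mealy automaton may extend a known path by only one letter. The learner must then explore the continuation itself, without knowing which branching states it has passed.

Section 1.1 reviews earlier work, and Section 2 gives the definitions. Section 3 develops forward and backward search on compressed words, and Section 4 solves the exploration problem. Section 5 presents CAT and proves both theorems. Section 6 concludes, and Appendix 1 contains a case study.

### 1.1 Learning Algorithms for Automata and Compressed Words

The algorithms of [Angluin 1987], [Rivest, Schapire 1993] and [Vaandrager et al. 2022] keep an access word for every state. For $N$ states and $k$ inputs, the last two use $O(kN^2+N\log\ell)$ queries. CAT uses Angluin's rows and the binary search of Rivest and Schapire, but keeps access words only for states that branch or have no successor.

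More succinct models have also been learned, including multiplicity automata [Beimel et al. 2000] and residual automata [Bollig et al. 2009]. These models remain exponentially large on our targets (Example 2.4). The algorithm of [Ishizaka 1990] for simple deterministic languages is polynomial in the uncompressed length of the counterexamples. We know of no earlier learner that is polynomial in the size of a compressed automaton.

For a *known* deterministic automaton with compressed labels, membership is in polynomial time [Jeż 2014], and Lemma 3.3 is a variant of that result. Such automata are used in [Linton 2021] to fold a fixed number of compressed generators. Lemma 3.2 adapts the popped sequences of [I 2017]. Restarting a sorted pass whenever a length halves is an idea from lattice reduction [Lenstra et al. 1982].

In [Fici et al. 2021], one compressible string is reconstructed phrase by phrase with few queries. Section 4 shares this idea. It must also run in compressed time and cope with hidden branching and cycles.

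## 2 Generators, Compressed Words and Compressed Automata

The positions of a word $w$ are $0,\dots,|w|$. We write $w[i:j]$ for the factor between two positions and $w[i:]$ for a suffix. Two words are *comparable* if one is a prefix of the other. The least period of $w$ is $\mathrm{per}(w)$.

We use two classical facts [Lothaire 1983]. A word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$ (the periodicity lemma). Every primitive word has an *unbordered* conjugate, that is, one with no nonempty proper prefix that is also a suffix.

**2.1. Definition.** A *partial Mealy automaton* over $\Sigma$ and $\Omega$ is a finite graph with an initial state and transitions labelled by $\Gamma=\Sigma\times\Omega$. At each state, at most one transition has a given input. Its *traces* are the labels of paths from the initial state. In any deterministic automaton, a *stop state* is a state whose number of outgoing transitions differs from one.

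Suppose that all $N$ states are reachable and there are $t$ transitions. Choose a spanning tree directed away from the initial state, with path labels $u_q$. Each transition $q\xrightarrow{a}q'$ outside the tree gives a prefix rewriting rule $u_qa\to u_{q'}$. These $t-N+1$ rules generate the congruence that identifies paths with the same end state.

**2.2. Definition.** A *straight-line program* (SLP) is an acyclic grammar with one rule $X\to a$ or $X\to YZ$ for each nonterminal. Its size is its number of rules. A *compressed word* is a word given by an SLP.

We need the following known facts; see the survey [Lohrey 2012].

- **(F1)** Lengths, longest common prefixes, least periods and first occurrences of one compressed word in another are computable in polynomial time [Lifshits 2007].
- **(F2)** A word built from compressed words by a sequence of concatenations and factor extractions has an SLP computable in time polynomial in the inputs and the number of operations [Hagenah 2000]. A single extraction increases the size by at most a constant factor.
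- **(F3)** A word with an SLP of size $r$ splits into $O(r)$ *phrases*, each of which is a letter or a factor of the preceding prefix [Rytter 2003].
- **(F4)** From an SLP of size $r$ one can compute at most $r$ positions, called *midpoints*, such that every factor of length at least two has an occurrence containing a midpoint. One takes the boundary between $Y$ and $Z$ in the first occurrence of each rule $X\to YZ$.

**2.3. Definition.** A *compressed automaton* is a finite rooted graph whose *arcs* are labelled by nonempty compressed words. Arcs leaving the same vertex begin with different letters. Its *expansion* replaces each arc by a path through new *interior* states. Its *size* $g$ is the number of arcs plus the size of an SLP generating all labels. It is a *compressed Mealy automaton* if its expansion is a partial Mealy automaton.

We assume that the states of the target are reachable. There are then at most $2^g$ of them, and every stop state is a vertex. The generator set above has at most one rule per arc, and each rule has compressed size $O(g)$.

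**2.4. Example.** Put $a=(\mathit{tick},\mathit{wait})$, $b=(\mathit{tick},\mathit{alarm})$ and $c=(\mathit{ping},\mathit{pong})$. One vertex with loops $a^{2^j}b$ and $c$ has size $O(j)$. For $0\le i,i'\le 2^j$, the word $a^i\cdot a^{2^j-i'}b$ is a trace exactly when $i=i'$. Hence every deterministic, nondeterministic or multiplicity automaton for these traces has more than $2^j$ states.

**2.5. Definition.** Let $L$ be the target language. A *membership query* asks whether a compressed word lies in $L$. An *equivalence query* presents a compressed automaton. The teacher either accepts it or returns an arbitrary compressed word on which it disagrees with $L$.

For a Mealy automaton, $L$ is the set of traces, so one test execution answers a membership query. Small counterexamples are always available.

**2.6. Proposition.** *Equivalence of two compressed Mealy automata can be decided in polynomial time. If they differ, a compressed counterexample can be found in polynomial time.*

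**Proof.** Let their sizes be $g$ and $g'$. The *forced word* of a state labels the path to the first stop state, and is infinite and ultimately periodic if there is none. Compare the forced words of the two initial states. For infinite words, $2^{g+g'}$ letters suffice.

If the words differ in a letter or in length, we have reached two states with different enabled letters. If they are equal and finite, we have reached two stop states. We then compare their enabled letters and continue from each pair of successors. Only polynomially many pairs of stop states need to be visited. ∎

## 3 Forward and Backward Search on Compressed Words

Fix a compressed automaton $D$ with $m\ge1$ arcs and a nonempty compressed word $W$. Vertices of $D$ need not be reachable.

**3.1. Definition.** A *configuration* is a pair $(p,r)$ of a position of $W$ and a vertex. A *link* from $(a,r)$ to $(b,r')$ is an arc from $r$ to $r'$ with label $W[a:b]$. At most one link leaves each configuration. The *run* from a configuration follows links for as long as possible. A configuration *leads to* every configuration on its run, including itself. A link leads to whatever its end leads to.

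Put $T=W\#$, where $\#$ is a new letter. We use *recompression* [Jeż 2015], in the form of [I 2017, Section 3.1 and Theorem 2]. It computes in polynomial time a grammar describing words $T_0=T,T_1,\dots,T_h$, where $|T_h|=1$ and $h=O(\log|T|)$. Each $T_{i+1}$ arises from $T_i$ in one of two ways.

- Every maximal block $Y^k$ with $k\ge2$ is replaced by a symbol.
- The symbols are partitioned into left and right symbols, and every left-right pair $YZ$ is replaced by a symbol.

Equal blocks or pairs receive equal symbols.

A symbol occurrence in $T_i$ covers a *segment* $[x,y)$ of $T$, whose ends are *cuts of level $i$*. The segments form a tree of height at most $h$. A link from position $a$ to position $b$ *enters* $[x,y)$ if $a<x\le b<y$. Its *type* for that segment consists of its arc and the offset $x-a$.

**3.2. Lemma.** *One can compute in polynomial time a set of at most $M=m(2h+2)$ types that contains the type of every link for every segment that it enters.*

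**Proof.** Consider an occurrence $T[a:b]$ of a label $P$. Put $a_0=a$ and $b_0=b$. As long as there is a cut of level $i+1$ strictly between $a_i$ and $b_i$, let $a_{i+1}$ and $b_{i+1}$ be the first and last such cuts.

Whether a cut of level $i$ survives to level $i+1$ depends only on its two adjacent symbols. By induction, the offsets $a_i-a$ and $b_i-a$, and the symbols of level $i$ between these cuts, depend only on $P$. We compute these at most $2h+2$ offsets from the first occurrence of $P$.

Suppose that the occurrence enters a segment $[x,y)$ of level $i$. Take the largest $j\le i$ with $a_j\le x\le b_j$, and suppose that $a_j<x<b_j$. If $j<i$, then $x$ is a cut of level $j+1$, contradicting maximality. If $j=i$, then $b_i$ is a cut of level $i$ strictly inside the segment, which is impossible. Hence $x$ is $a_j$ or $b_j$. ∎

**3.3. Run Lemma.** *The last configuration of a run can be computed in polynomial time.*

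**Proof.** By passing to a suffix, assume that the run starts at position $0$. Given a segment and a configuration in it, we recursively find the last configuration of the run within that segment. First solve the problem in the child containing the current position. Then take the next link, if it exists and ends within the segment. This link enters a later child, where we continue.

For a segment $Y^k$, some type repeats after at most $M+1$ such links. From then on the run is periodic for as long as it stays in the segment. We skip all complete periods, after which at most $M$ such links remain.

Relative to the segment, the answer depends only on its symbol and the starting configuration. Except on the leftmost branch, that configuration is determined by the type of an entering link. With memoisation there are therefore at most $M+1$ calls per symbol, each making $O(M)$ subcalls. ∎

Applying the lemma to factors of $W$ gives the last configuration at or before any position. It also decides whether one configuration leads to another.

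Runs are not deterministic backwards, so the next result needs a further argument.

**3.4. Backward Search Theorem.** *Suppose that an oracle marks an arbitrary set of configurations, and that a marked configuration $c_0$ is given. In polynomial time, with $O(m^2h^3)$ oracle calls, one can find a marked configuration $c$ that leads to $c_0$ and has no incoming link from a marked configuration.*

**Proof.** Call a link marked if its start is marked. We descend the tree, maintaining a segment $X$ and a marked configuration $c$ in $X$ that leads to $c_0$. The invariant is:

> No marked link entering $X$ leads to $c$.

It holds at the root with $c=c_0$. At a leaf it gives the theorem. It is preserved if $c$ is replaced by a marked configuration in $X$ that leads to $c$.

Consider the child of $X$ containing $c$. By Lemmas 3.2 and 3.3, we can test all of the at most $M$ links entering this child. If none is marked and leads to $c$, we descend. Otherwise we *step back*, replacing $c$ by the start of such a link. By the invariant, this start lies in an earlier child of $X$. Thus a segment with two children requires at most one step back.

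Now let $X=Y^k$. Let $\lambda_0,\lambda_1,\dots$ be the links used in successive steps back, with types $\tau_0,\tau_1,\dots$. After $\lambda_{i+1}$, the first link of the run that leaves the current copy of $Y$ is $\lambda_i$. All copies spell the same word, so $\tau_{i+1}$ determines both $\tau_i$ and the distance between the two links. The first repetition of a type, if any, therefore has the form $\tau_t=\tau_0$ with $t\le M$.

Let $\lambda_0$ start at $(a,r)$ and $\lambda_t$ at $(a-d,r)$. The shift $d$ is a multiple of the length of $Y$. Hence each configuration $(a-jd,r)$ in $X$, for $j\ge1$, leads to $(a-d,r)$. Binary search finds a $j\ge1$ such that $(a-jd,r)$ is marked, while $(a-(j+1)d,r)$ is unmarked or outside $X$. This requires no monotonicity of the marking.

Move $c$ to $(a-jd,r)$ and resume stepping back, regarding the shifted copy of $\lambda_0$ as the first link. A further repetition would traverse the same cycle of types. It would reach the marked configuration $(a-(j+1)d,r)$ in $X$, contrary to the choice of $j$. So at most $M$ more steps occur.

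Each level costs $O(M^2+\log|T|)$ oracle calls. Taking $h=\Theta(\log|T|)$ as the bound on the height gives the result. ∎

## 4 Exploring a Compressed Automaton

In this section the target is a compressed Mealy automaton of size at most $g$, and $g$ is known. Put $N=2^g$ and $K=13g$.

Fix a trace $u$. A word $v$ is *readable* if $uv$ is a trace, and an infinite word is readable if all its prefixes are. We seek a readable word that ends in a stop state, or a readable word $vw^\omega$. Two subroutines can halt the search.

- $\mathrm{Probe}(v)$ queries all one-letter extensions of the readable word $v$. If exactly one is readable, it returns that letter. Otherwise it halts with answer $v$.
- $\mathrm{Loop}(v,w)$ halts with answer $vw^\omega$ if $vw^N$ is readable. This answer is correct, since two of the $N+1$ states reached by the words $vw^i$ coincide.

The algorithm extends a readable word $T$ in rounds. Within a round, put $b=|T|$ and $C_s=(T[s:b])^\omega$ for $0\le s<b$. Call $y$ *enabled* if $Ty$ is readable. Longest enabled prefixes are found by binary search.

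**Algorithm 1. Explore$(u)$**

Start with $T=\varepsilon$, and repeat the following round.

1. Set $F\leftarrow\mathrm{Probe}(T)$.
2. *Periodic step*, performed only if $\mathrm{per}(F)\le|F|/K$.
   - Put $x=F[0:\mathrm{per}(F)]$ and call $\mathrm{Loop}(T,x)$.
   - Replace $F$ by the longest enabled prefix of $x^\omega$.
   - Record $|TF|$ as a *checkpoint*. Call $\mathrm{Loop}(TF,(TF)[c:])$ for each earlier checkpoint $c$ of any round.
   - Append $\mathrm{Probe}(TF)$ to $F$.
3. *Doubling step.* Put $j=|F|$. Let $I$ contain those $s<b$ such that $F$ is a prefix of $C_s$, and $s$ is within distance $2j$ of $b$ or of a midpoint of $T$.
   - For each $s\in I$, call $\mathrm{Loop}(T,T[s:b])$ and find the longest enabled prefix $F_s$ of $C_s[0:2j]$.
   - If two words $F_s$ are incomparable, halt with $T$ followed by their longest common prefix.
   - Replace $F$ by the longest of $F$ and the words $F_s$.
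4. If $|F|=2j$, go to step 2. Otherwise set $T\leftarrow TF$ and end the round.

Every answer is correct. It remains to bound the work. Call a checkpoint *critical* if, in its periodic step, the path labelled by the enabled prefix of $x^\omega$ contains a branching state.

**4.1. Lemma.** *Suppose that a round ends without halting, and let $y$ be a finite enabled prefix of some $C_s$. Then $y$ is a prefix of the final $F$, unless $y$ and $F$ diverge at a branching state during a periodic step. In that case the step records a critical checkpoint.*

**Proof.** Initially $y$ and $F$ are comparable, because the first letter is forced. The word $F$ is only ever extended.

Suppose that $F$ is a proper prefix of $y$ before a doubling step. Then $C_s[0:2j]=C_{s'}[0:2j]$ for some $s'\in I$. Indeed, if $b-s\le2j$ we take $s'=s$. Otherwise this word is a factor of $T$ and (F4) applies. Thus the new $F$ contains the first $\min(|y|,2j)$ letters of $y$. Either $y$ becomes a prefix of $F$, or $F=y[0:2j]$ and the round continues.

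Comparability can therefore be lost only in a periodic step. Both words are enabled, so they diverge at a branching state. This happens before the checkpoint, since the letter after the checkpoint is forced. ∎

For the analysis, split an arc if necessary so that $u$ ends at a vertex. There are then at most $g$ arcs and $g+1$ vertices, and each label has an SLP of size $O(g)$.

**4.2. Lemma.** *Critical checkpoints lead to at most $2g(g+1)$ different states.*

**Proof.** Consider a periodic step that records a critical checkpoint. Let $\pi=|x|$, and let $z$ be the longest enabled prefix of $x^\omega$. Then $x$ is primitive and $|z|\ge K\pi$. Cut the path of $z$ at its vertices. It contains a vertex, so every piece is a prefix or suffix of an arc. We claim that some piece has length at least $4\pi$.

Let $x'$ be an unbordered conjugate of $x$. There are $K-2$ positions of $z$, spaced $\pi$ apart, with a copy of $x'$ on each side. Their states are distinct, since otherwise $x^\omega$ would be enabled.

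Suppose that two of these states are interior to the same arc, with label $P$, at offsets $o<o'$. Interior states have unique incoming and outgoing transitions. So if $o'-o<\pi$, then $P[o:o']$ is both a prefix and a suffix of $x'$, which is impossible. The offsets on one arc are therefore at least $\pi$ apart.

If all pieces were shorter than $4\pi$, each offset would be less than $4\pi$ from an end of its arc. This allows at most eight offsets per arc. Including vertices, there would be at most $9g+1<K-2$ states. This proves the claim.

Take a piece of length at least $4\pi$, and let $2^i$ be the largest power of two not exceeding its length. The corresponding prefix or suffix of the arc, of length $2^i$, is a factor of $x^\omega$ longer than $2\pi$. By the periodicity lemma its least period is $\pi$.

Thus the arc, the choice of end, and $i$ determine a state on the path and the infinite periodic word read from it. The checkpoint is where this word ceases to be readable. There are at most $2g(g+1)$ such choices. ∎

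**4.3. Exploration Theorem.** *Explore halts within $O(g^2)$ rounds and $\mathrm{poly}(g,|\Gamma|)$ membership queries. Its time is polynomial in $g$, $|\Gamma|$ and the compressed size of $u$. The finite words in its answer have length $2^{O(g^3)}$ and compressed size $\mathrm{poly}(g)$.*

**Proof.** *Number of rounds.* Suppose first that the end state of $T$ also occurs at a position $s<b$. Then all of $C_s$ is enabled. By Lemma 4.1, the round halts or records a critical checkpoint. Two checkpoints with the same state make a call to Loop succeed. Lemma 4.2 therefore bounds the number of these rounds by $O(g^2)$.

Otherwise the end state is visited for the first time. At most $g+1$ such rounds start at vertices. In the remaining ones, $T$ ends with a nonempty proper prefix $P[0:o]$ of the label of the current arc.

Factor $P$ by (F3), and let $y$ be the remainder of the phrase containing the next letter. Either $y$ is that single forced letter, or it is a factor of $T$ and hence a prefix of some $C_s$. Every letter of $y$ is read from an interior state, so no divergence is possible. By Lemma 4.1, the round traverses all of $y$. Each phrase of each arc thus accounts for at most one such round, giving $O(g^2)$ in total.

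*Lengths.* The first round appends one letter. In later rounds, a doubling step that does not end the round has $2j<Nb$, since the corresponding call to Loop failed. A periodic step multiplies $|F|$ by at most $N$. A round therefore has $O(\log(Nb))$ steps and multiplies $|T|$ by at most $1+2N^2$. All lengths are $2^{O(g^3)}$.

Each step forms the new $F$ from a prefix of a power of an available factor, and possibly one more letter. Repeated squaring and (F2) give SLPs of size $\mathrm{poly}(g)$ throughout.

*Cost of a step.* At every doubling step we have $\mathrm{per}(F)>j/K$. This is immediate if the periodic step was skipped. Otherwise $F$ consists of a word with least period $\pi$ and length at least $K\pi$, followed by a letter that breaks this period. By the periodicity lemma, any period of $F$ of at most $j/K$ would be a multiple of $\pi$. The last letter rules this out.

Now $F$ is a prefix of $C_s$ exactly when it occurs at position $s$ of $TF$. Such occurrences are more than $j/K$ apart. Each of the polynomially many windows defining $I$ contains $O(K)$ of them, and (F1) lists them. ∎

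## 5 Learning by Compressed Arc Tightening (CAT)

We treat two cases together.

- In the *Mealy case*, $L$ is the set of traces of a compressed Mealy automaton. Until Theorem 5.6 we assume that $g$ is known.
- In the *acceptor case*, we append a new letter $\dashv$ to every word of the language. Thus $L$ has a trim automaton with one accepting state, which has no outgoing transitions.

A word is *live* if it labels a path from the initial state, and is a *stop word* if that path ends in a stop state. Let $n$ be the number of stop states. Let $m$ be the sum of their outdegrees plus the outdegree of the initial state.

CAT maintains a finite set $E$ of *tests* and a set $S$ of nonempty stop words. The *row* of $u$ is $\{z\in E: uz\in L\}$. Members of $S$ have distinct rows, so $|S|\le n$. Write $u\approx s$ if $u\ne\varepsilon$, $s\in S$ and their rows agree. We also put $\varepsilon\approx\varepsilon$.

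Initially $S$ is empty. In the Mealy case $E=\{\varepsilon\}\cup\Gamma$, and in the acceptor case $E=\{\varepsilon\}$. We maintain the following property:

$$u\approx s\in S\quad\Longrightarrow\quad u\text{ is a stop word.}$$

In the Mealy case this is automatic. In the acceptor case, each $s\in S$ either belongs to $L$, or has in its row two *witnesses* with different first letters.

**5.1. Definition.** The *hypothesis* has vertices $S\cup\{\varepsilon\}$ and root $\varepsilon$. Arcs leaving one vertex have different first letters, and are of two kinds.

(i) A *finite arc* $(s,W,t)$ has $W\ne\varepsilon$ and $sW\approx t$.

(ii) In the Mealy case, an *infinite arc* from $s$ has an ultimately periodic label $W$ such that all prefixes of $sW$ are live. It is represented by a path into a loop at an auxiliary vertex.

In the Mealy case all states accept. In the acceptor case the vertices belonging to $L$ accept.

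Initially there are no arcs, and there are never more than $m$. The first letters of the arcs at $s$ are enabled after $s$ in the target. So in the Mealy case the hypothesis is a compressed Mealy automaton. In the acceptor case $\dashv$ occurs exactly at the ends of arcs into the accepting vertex, and is removed before an equivalence query. Below, runs use finite arcs only.

The set $S$ grows in two ways.

- To *classify* a nonempty stop word $u$, look for $s$ with $u\approx s$. If there is none, add $u$ to $S$ and its witnesses, if needed, to $E$.
- A *separation* consists of $u\approx s$ and a word $z$ such that exactly one of $uz,sz$ lies in $L$. Add $z$ to $E$ and $u$ to $S$. The word $u$ inherits the witnesses of $s$.

After either event, classify $sW$ again for each finite arc $(s,W,t)$ and update its target. These words inherit their witnesses, so no further tests are needed. Altogether at most $2n$ tests are added.

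We say that CAT makes *progress* when $S$ grows, an arc is created, or an arc is replaced by a prefix of at most half its length. Making an infinite arc finite also counts as progress. Arcs are never deleted or lengthened.

**5.2. Lemma.** *Let $u\approx s$, and let finite arcs form a path from $s$ to $t$ with label $v$. If exactly one of $uvz,tz$ lies in $L$, a separation can be found with $O(\log(|v|+2))$ queries. In particular, either $uv\approx t$ or a separation can be found.*

**Proof.** If $uvz$ and $svz$ disagree, then $vz$ separates $u$ from $s$. Otherwise, assign to each configuration $(p,r)$ of the run the truth value of $r\,v[p:]\,z\in L$. The values at the two ends differ. Binary search over positions, using Lemma 3.3, finds a link from $(p,r)$ to $(p',r')$ across which the value changes. Then $v[p':]z$ separates $r\,v[p:p']$ from $r'$. For the last assertion, take $z\in E$. ∎

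**5.3. Definition.** A hypothesis is *tight* if it has no finite arcs $(s,W,t)$ and $(r,V,t)$ such that

$$W=UV,\qquad |V|\le|W|/2,\qquad sU\approx r.$$

**Algorithm 2. Tighten**

1. List the finite arcs as $e_1,\dots,e_k$ in order of nondecreasing length.
2. For $j=1,\dots,k$, with $e_j=(s,W,t)$:
   - Let $D$ consist of $e_1,\dots,e_{j-1}$ in their present form.
   - Mark $(p,r)$ when $p>0$ and $sW[0:p]\approx r$.
   - Apply Theorem 3.4 to $(|W|,t)$, obtaining $(p,r)$. If $D$ has no arcs, take $(|W|,t)$ itself.
   - Replace $e_j$ by $(s,W[0:p],r)$. If $p\le|W|/2$, restart at step 1.

**5.4. Lemma.** *A pass of Tighten either makes progress or ends with a tight hypothesis.*

**Proof.** Suppose that the pass does not restart. Every arc then retains more than half its initial length. For $i\ge j$, the final length of $e_i$ therefore exceeds half the final length of $e_j$.

A violation of tightness with longer arc $e_j$ must thus involve an arc $e_i$ with $i<j$. That arc already had its final form when $e_j$ was processed. It supplies a marked link into the configuration returned by Theorem 3.4, a contradiction. ∎

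The central fact is that, in a tight hypothesis, any stop state discovered inside an arc yields progress.

**5.5. Cutting Theorem.** *Let the hypothesis be tight, and let $e$ be an arc from $s$ with label $W$. Suppose that $sW[0:p]$ is a stop word for some given $0<p<|W|$, with witnesses where needed. Then progress can be made using membership queries alone, after examining at most $m+1$ such positions.*

**Proof.** We stop as soon as progress occurs. Classify $u=sW[0:p]$, so that $u\approx r$ for some $r\in S$. If $e$ is infinite or $p\le|W|/2$, replace it by $(s,W[0:p],r)$.

Otherwise $e=(s,W,t)$, and $w=W[p:]$ satisfies $|w|<|W|/2$. Run the hypothesis from $r$ on $w$. Write $w=vw'$, where the run ends at $r'$ after reading $v$. By Lemma 5.2, we may assume that $uv\approx r'$.

Suppose that $w'=\varepsilon$. Then $sW\approx r'$, so $r'=t$. Let $(r'',V,t)$ be the last arc of the run, and write $W=UV$. Since $|V|<|W|/2$, tightness excludes $sU\approx r''$. Lemma 5.2, applied to the run without its last arc, now gives a separation.

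Suppose that $w'\ne\varepsilon$. If the rows of $r'w'$ and $t$ differ on a test $z$, then $w'z$ separates $uv$ from $r'$, because $uvw'\approx t$. So assume that $r'w'\approx t$. If no arc at $r'$ begins with the first letter of $w'$, create $(r',w',t)$.

Otherwise let $e'$ be that arc, with label $W'$. Let $p'$ be the length of the longest common prefix of $W'$ and $w'$. The run stopped at $r'$, so $0<p'<|W'|$. Moreover, $r'W'[0:p']$ is a stop word:

- If $p'=|w'|$, it has the row of $t$.
- If $p'<|w'|$, it has two different live extensions. In the acceptor case, witnesses are obtained by following $W'[p':]$ and $w'[p':]$ with tests from the rows of their respective targets.

Repeat the argument with $e'$ and $p'$. The hypothesis is unchanged and is still tight. Unless progress is immediate, $e'$ is finite and

$$|W'|<2p'\le2|w|<|W|.$$

The successive arcs get strictly shorter, so the process ends within the stated bound. ∎

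**Algorithm 3. CAT**

Repeat the following, returning to step 1 whenever a step has made progress.

1. Run Tighten and ask an equivalence query. Halt if the teacher accepts.
2. Given a counterexample $x$, run the hypothesis from the root. Write $x=vx'$, where the run ends at $s$ after reading $v$. If $x$ and $sx'$ disagree on membership, apply Lemma 5.2.
3. If no arc at $s$ begins with the first letter $a$ of $x'$, create one.
   - In the acceptor case, classify $sx'$ and use the label $x'$.
   - In the Mealy case, call $\mathrm{Explore}(sa)$ and prefix its answer with $a$. If this label is finite, classify its end to obtain the target.
4. Otherwise let $W$ label that arc. Apply Theorem 5.5 at the position where $W$ and $x'$ diverge.

**5.6. Correctness Theorem.** *CAT halts with a correct hypothesis, within the bounds of Theorems A and B.*

**Proof.** *Every counterexample yields progress.* Suppose that step 2 makes none, so that $x\in L$ exactly when $sx'\in L$. If the hypothesis accepted $x$, Definition 5.1 would give $sx'\in L$, and $x$ would not be a counterexample. Hence the hypothesis rejects $x$, and both $x$ and $sx'$ lie in $L$. It follows that $x'\ne\varepsilon$.

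Step 3, if applicable, creates an arc. In step 4, $W$ is not a prefix of $x'$, because the run stopped. Nor is $x'$ a proper prefix of $W$. In the Mealy case the hypothesis would then accept $x$. In the acceptor case the accepting state would have a successor.

So the two words diverge at a position $0<p<|W|$, and $sW[0:p]$ is a stop word. In the acceptor case its witnesses are $x'[p:]$ and $W[p:]z$, for any $z$ in the row of the arc's target. Theorem 5.5 applies.

*Termination and queries.* At most $m$ arcs are created. Each becomes finite at most once and can then be halved only finitely often. Since $|S|\le n$, CAT halts.

Let $B\ge2$ bound the lengths of counterexamples and finite labels. Progress occurs at most $n+m(2+\log_2B)$ times. Thus there are $O(n+m\log B)$ equivalence queries and passes of Tighten. By Theorem 3.4, a pass computes $O(m^3\log^3B)$ rows, each costing $|E|$ membership queries.

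Apart from Explore, processing a counterexample takes $O(m)$ rows and binary searches. Each growth of $S$ requires updating $O(n+m)$ rows. Explore is called at most $m$ times.

*Time.* Every finite label is a factor of a counterexample or of a word obtained from Explore, possibly with its loop unrolled. A new member of $S$ is an earlier vertex followed by one such factor. A new test consists of at most two such factors and an earlier test. All stored words are therefore concatenations of $O(n+1)$ such factors and have polynomial compressed size. By (F1), (F2) and Sections 3 and 4, all computations take polynomial time.

*Acceptor case.* After adding $\dashv$, every original state has outdegree at least one. The sum of outdegree minus one over these states is $t+f-N=\rho-1$. Hence $n\le\rho$ and $m\le3\rho$. Also $|E|=O(\rho)$ and $B\le\ell+1$. Substitution gives $O(\rho\log\ell)$ equivalence queries and $O(\rho^5\log^4\ell)$ membership queries, proving Theorem B.

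*Mealy case.* Here $n,m=O(g)$ and $|E|=O(g+|\Gamma|)$. By Theorem 4.3, $\log B=O(g^3+\log\ell)$. This proves Theorem A when $g$ is known.

Only Explore uses $g$. If it is unknown, start with a guess $\gamma=1$. Too small a guess may make Explore exceed its bound on rounds, or return an infinite arc that is not live. Liveness of an infinite arc is used only for a counterexample accepted along that arc, and for a divergence from it. In either situation one membership query checks the prefix concerned.

Whenever the bound on rounds or such a check fails, double $\gamma$ and start again. Neither can fail once $\gamma\ge g$. Up to its first failure, each attempt obeys the analysis above. There are $O(\log(g+2))$ attempts, so the bounds remain polynomial. ∎

The result also covers total Mealy automata that handle unexpected inputs in a uniform way.

**5.7. Corollary.** *Complete each partial automaton by answering undefined inputs with a new output $\bot$. Fix one of three conventions: the automaton then enters a sink, stays in its state, or returns to its initial state. Theorem A holds for these total automata, provided that counterexamples end at the first disagreement.*

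**Proof.** The traces without $\bot$ are those of the partial automaton. Remove the last letter of a counterexample. Under the first convention, the remainder contains no $\bot$. Under the second, erase its letters with output $\bot$. Under the third, erase everything up to and including the last such letter.

The result is a common trace of the partial automata, leading to two states that differ on some input. One of its $|\Gamma|$ one-letter extensions is a counterexample. All these operations take polynomial time on SLPs. ∎

Finally, the size $g$ in Theorem A cannot be replaced by the number of generators.

**5.8. Proposition.** *For each $k$, every deterministic learner needs at least $k$ queries for some partial Mealy automaton consisting of a single path of length $k$, even with $\ell\le k$.*

**Proof.** Use inputs $0,1$ and a single output. The teacher maintains a known prefix $y$ of the path.

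If a membership query properly extends $y$, it fixes the next letter differently and answers no. All other membership answers are already determined. On an equivalence query, it fixes the next letter to be $1$ if the hypothesis accepts $y0$, and $0$ otherwise. It then returns $y0$. Each query fixes at most one letter. ∎

A path has no generators at all. The stronger bound of Theorem B is possible because a positive counterexample for an acceptor must continue to an accepting state.

## 6 Conclusions

We have shown that partial Mealy automata can be learned in time polynomial in their compressed size and that of the counterexamples. For acceptors, the number of queries depends only on the number of generators and accepting states, and on the logarithm of the counterexample length. In this sense, the aim of learning from generators without constructing the state space can be achieved.

Equivalence queries serve only to supply counterexamples. CAT can therefore be driven by any stream of test results, with the same bound on the number of revisions. Unlike CGE, it asks membership queries of its own. Some are unavoidable, since equivalence queries alone do not suffice for polynomial learning even of explicit deterministic automata [Angluin 1990].

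We have not optimised the polynomials. It remains open whether the factor $\log\ell$ can be removed from the number of equivalence queries in Theorem B while retaining polynomial time.

## Appendix 1: Case Study

Let $k=2^{100}$ and $x=a^kb$. The language $x^*$ has a minimal trim automaton with $k+1$ states, and $\rho=2$. We learn $L=x^*{\dashv}$ from a teacher who reveals the last possible branching position. Write $f=x^k{\dashv}$ and $q=x^{k-1}$.

| Counterexample | Progress | Arcs after tightening |
|---|---|---|
| $x^k{\dashv}$ | vertex $f$ and an arc | $(\varepsilon,x^k{\dashv},f)$ |
| $x^{k-1}{\dashv}$ | vertex $q$ | unchanged |
| $x^{k-1}{\dashv}$ | arc $(q,x{\dashv},f)$ | $(\varepsilon,x^{k-1},q)$, $(q,x{\dashv},f)$ |
| $x^{k-1}{\dashv}$ | arc $(q,\dashv,f)$ | $(\varepsilon,x,q)$, $(q,x,q)$, $(q,\dashv,f)$ |
| $\dashv$ | arc $(\varepsilon,\dashv,f)$ | the preceding three and $(\varepsilon,\dashv,f)$ |

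After the fourth counterexample, Tighten first turns $(q,x{\dashv},f)$ into the loop $(q,x,q)$. One backward search then removes $k-2$ copies of $x$ from the initial arc. The sixth equivalence query succeeds.
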